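\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cW}{\mathcal{W}}
\def\1{\bm{1}}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\vd{{\bm d}}\def\ve{{\bm e}}
\def\vh{{\bm h}}\def\vp{{\bm p}}\def\vq{{\bm q}}\def\vs{{\bm s}}\def\vu{{\bm u}}
\def\vv{{\bm v}}\def\vw{{\bm w}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\vxi{{\bm\xi}}\def\vzeta{{\bm\zeta}}\def\vpi{{\bm\pi}}\def\vtheta{{\bm\theta}}
\def\mA{{\bm A}}\def\mC{{\bm C}}\def\mH{{\bm H}}\def\mI{{\bm I}}\def\mP{{\bm P}}
\def\mV{{\bm V}}\def\mW{{\bm W}}\def\mX{{\bm X}}\def\mY{{\bm Y}}\def\mZ{{\bm Z}}
\def\mS{{\bm\Sigma}}\def\mTh{{\bm\Theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

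\title{A Rectified Newton Algorithm with a Universal Linear Rate\\ for the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative regression with the Kullback-Leibler (KL) divergence is the factor update of KL Nonnegative Matrix Factorization, and the maximum likelihood problem for Poisson data and mixture weights. It is usually solved by minimizing a sequence of separable majorants or of quadratic models. We show that neither approach has a linear rate that holds uniformly over the instances. We then show that a small change of surrogate gives such a rate: the second-order Taylor expansion of the logarithm is kept constant beyond its vertex. The resulting primal-dual Newton algorithm solves one nonnegative quadratic problem per iteration and always takes a step of one half. With $R$ unknowns, after $\lceil\log_2\log_2R\rceil+2$ iterations, a certified bound on the error is multiplied by at most $2/3$ at every iteration, whatever the matrix and the data. The same rate holds with convex regularizers and for log-determinant losses.
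\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) fits a data matrix $\mV\in\R_+^{M\times N}$ by a product $\mW\mH$ with $\mW\in\R_+^{M\times R}$ and $\mH\in\R_+^{R\times N}$. For count data the natural loss is the Kullback-Leibler (KL) divergence, the sum over all entries of $d_{KL}(x|y)=x\log(x/y)-x+y$. When $\mW$ is fixed, each column of $\mH$ solves an instance of
\begin{equation}\label{eq:NNKL}
\min_{\vh\in\R_+^R}\KL(\vv\Vert\mW\vh).\tag{NNKL}
\end{equation}
The same problem appears in emission tomography, in the estimation of mixture weights and in portfolio selection. Its natural scale is the total count $S=\|\vv\|_1$.

Algorithms for \eqref{eq:NNKL} can be sorted by the surrogate that they minimize. The Multiplicative Updates (MU) \cite{leeseung} use a separable majorant. Lesens, Cohen and U\c{c}ar \cite{lesens} proved that this majorant cannot be lowered. They proposed to use the second-order Taylor expansion instead, and to minimize it with a generalization of the HALS algorithm \cite{cichocki}. Their algorithm KL-HALS is fast with full steps, for which there is no global guarantee. With the safe steps given by self-concordance \cite{trandinh} it often stalls. They ask which other non-separable surrogates are worth using, and whether long steps can be justified.

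The difficulty is the damped phase of Newton's method. Its classical bound is proportional to $S/v_{\min}$, where $v_{\min}$ is the smallest positive entry of $\vv$. Path-following methods replace this by a square root, either of the same ratio or of the dimension. This work shows that, with a suitable surrogate, there is no such phase. Our contribution is three-fold.

\begin{itemize}
\item \textbf{A universal linear rate} (Theorem \ref{thm:main}). We flatten the increasing branch of the Taylor parabola of $-\log$, and call the result the \emph{rectified} surrogate. We give an algorithm that reaches an error $\varepsilon S$ on every instance after minimizing
\[
\log_2\log_2R+\log_{3/2}(1/\varepsilon)+O(1)
\]
such surrogates. No assumption is made on the rank or conditioning of $\mW$, on $\vv$, or on the solution. Inexact minimization and convex regularizers are allowed. The region of quadratic convergence is reached in $O(\log\log R+\log(S/v_{\min}))$ iterations.

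\item \textbf{Separable and quadratic surrogates cannot do this} (Proposition \ref{prop:sep} and Theorem \ref{thm:lower}). Consider any deterministic algorithm that accesses $\mW$ through $k$ matrix-vector products and $k$ exact weighted least-squares solves, with arbitrary weights and convex constraints. Its error is $\Omega(S/k^2)$ on some instance of size polynomial in $k$. Rectification therefore reduces the number of surrogates exponentially.

\item \textbf{Log-determinant losses} (Theorem \ref{thm:logdet}). The algorithm and its constants carry over to matrices. This covers D-optimal design and sparse inverse covariance estimation.
\end{itemize}

These results count surrogate problems, as is usual for proximal Newton methods. They are not bounds on arithmetic operations. The rectified surrogate is a nonnegative quadratic problem, like the one of KL-HALS, but it has an additional slack variable in each row.

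Section \ref{sec:background} reviews earlier work. Section \ref{sec:algo} gives the lower bounds, the algorithm and its guarantees. Section \ref{sec:logdet} treats log-determinant losses. The proofs are in the appendices.

\section{Background and related work}\label{sec:background}

\subsection{Notation}
Vectors and matrices are in bold. The product $\odot$, as well as divisions, square roots, minima and inequalities between vectors, are entry-wise. We write $t_+=\max(t,0)$, and $\ve_i$ for the $i$th unit vector. The conjugate of a convex function $\psi$ is $\psi^*(\vq)=\sup_\vh\{\vq^T\vh-\psi(\vh)\}$. It satisfies $\psi(\vh)+\psi^*(\vq)\ge\vq^T\vh$, with equality if and only if $\vq\in\partial\psi(\vh)$.

\subsection{Structure of the problem}
We allow a closed convex regularizer $g:\R^R\to[0,+\infty]$ and minimize
\[
F(\vh)=\KL(\vv\Vert\mW\vh)+g(\vh)\quad\text{over }\R_+^R .
\]
Problem \eqref{eq:NNKL} is the case $g=0$. We assume that $R\ge2$, that $\vv\ne0$, that $\mW$ has no zero column, and that $F$ is finite somewhere. Let $\vc=\mW^T\1$ be the vector of column sums. Rows with $v_i=0$ enter the loss only through $\vc$. We delete them once $\vc$ is computed, so that $\vv>0$. Define $\psi(\vh)=\vc^T\vh+g(\vh)$ for $\vh\ge0$, and $\psi(\vh)=+\infty$ otherwise. Then
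\[
F(\vh)=\psi(\vh)-S-\sum_iv_i\log\frac{(\mW\vh)_i}{v_i}.
\]
Both $\psi$ and $F$ have bounded sublevel sets, so the minimum $F^*$ is attained.

From $\log x\le x-1$ we get, for every $p>0$,
\begin{equation}\label{eq:fenchel}
d_{KL}(v|t)\ge v\log p+(1-p)t .
\end{equation}
Summing over the rows gives $F^*\ge\sum_iv_i\log p_i-\psi^*(\mW^T\vp)$ for all $\vp>0$. Hence, whenever $0<\vy\le\mW\vh$,
\begin{equation}\label{eq:weak}
F(\vh)-F^*\le\psi(\vh)+\psi^*(\mW^T\vp)-S-\sum_iv_i\log\frac{y_ip_i}{v_i}.
\end{equation}

\subsection{Majorization-minimization algorithms}
A separable majorant at $\tilde\vh$ is a function $U(\vh)=\sum_rU_r(h_r)$ such that $U\ge F$ on $\R_+^R$ and $U(\tilde\vh)=F(\tilde\vh)$. MU minimizes the one given by Jensen's inequality. From a uniform start its error after $k$ iterations is at most $S\log(R)/k$ \cite{iusem,chuli}. Chirinos-Rodr\'iguez et al.\ \cite{chirinos} prove linear rates for Bregman proximal gradient methods on KL regression, with constants that depend on the instance. Aguirre and Ostrovskii \cite{aguirre} show that first-order methods cannot be accelerated on the class of entropy-smooth functions. Their bound concerns neither the class \eqref{eq:NNKL} nor second-order surrogates.

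\subsection{Second-order algorithms}
The Taylor surrogate of KL-HALS is also used for mixture weights by Wang \cite{wang} and by Kim et al.\ \cite{kim}. Let $\Delta_0$ be the initial error, which can be of order $S\log R$ from a uniform start. The damped proximal Newton method of Tran-Dinh et al.\ \cite{trandinh} reaches its quadratic phase in $O(\Delta_0/v_{\min})$ iterations. For unconstrained self-concordant functions, Dvurechensky and Nesterov \cite{dvurechensky} reduce this type of bound to its square root, up to a logarithm. Interior-point bounds grow with the square root of a dimension \cite{nn,atkinson}. Global linear rates are known for homotopy methods \cite{homotopy} and for stable Hessians \cite{karimireddy}, with factors that depend on the problem. To the best of our knowledge, no algorithm based on quadratic programs was known to have an absolute contraction factor on \eqref{eq:NNKL}.

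We borrow several ideas. Our expansion point is the scaling point of Nesterov and Todd \cite{nt}. Reaching high accuracy with few subproblems that are richer than least squares is the principle of box-constrained Newton methods \cite{cohen} and of iterative refinement for $\ell_p$ regression \cite{adil}. Theorem \ref{thm:lower} uses a resisting oracle \cite{ny} and a chain of coupled variables, as in Nesterov's lower bound \cite{nesterov}. Its new ingredient is a way to hide the couplings from a least-squares solver.

\section{KL-RN: The proposed algorithm based on rectified surrogates}\label{sec:algo}

We first establish the limits of the two known families of surrogates (Section \ref{sec:limits}). We then define the rectified surrogate (Section \ref{sec:rect}) and discuss its minimization (Section \ref{sec:sub}). The algorithm, called KL-RN for Rectified Newton, is given in Section \ref{sec:klrn} and analyzed in Section \ref{sec:cvg}.

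\subsection{On separable and quadratic surrogates}\label{sec:limits}
In this section $g=0$. The result of \cite{lesens} compares majorants pointwise. The next proposition bounds the speed of the iterates, however the majorants are chosen.

\begin{proposition}\label{prop:sep}
For every $k\ge1$ there is an instance with $M=R=2$ and $S=1$ with the following property. Let $\vh^0=(\frac12,\frac12)$, and let each $\vh^{j+1}\ge0$ satisfy $U^j(\vh^{j+1})\le U^j(\vh^j)$ for some separable majorant $U^j$ at $\vh^j$. Then $F(\vh^k)-F^*\ge1/(6000k^2)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:sep}. \end{proof}

Quadratic surrogates meet the same obstacle when the dimension is allowed to grow.

\begin{definition}[Least-squares algorithms]\label{def:ls}
A least-squares algorithm is a deterministic algorithm that knows $\vv$ and $\vc$ and accesses $\mW$ in rounds. In each round it chooses $\vx\in\R^R$, $\vp,\vb\in\R^M$, $\vd\in\R_+^M$ and a closed proper convex function $\chi$. It receives $\mW\vx$, $\mW^T\vp$, some minimizer $\bar\vh$ of
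\[
\frac12\sum_id_i(\mW\vh)_i^2-\vb^T\mW\vh+\chi(\vh),
\]
and $\mW\bar\vh$. The query must have a minimizer for every nonnegative matrix consistent with what the algorithm knows.
\end{definition}

This class contains MU and gradient methods, with or without momentum. It contains the Newton methods of \cite{lesens,trandinh} with exact subproblems, for full or damped steps. Through $\vd$ and $\chi$ it also contains Fisher scoring, trust-region methods and barrier methods. It does not model truncated coordinate sweeps, or direct access to all the entries of the Hessian.

\begin{theorem}\label{thm:lower}
Let $k\ge1$. For every least-squares algorithm that outputs $\hat\vh\ge0$ after $k$ rounds, there are an instance with $M=R=2^{20}(k+1)^5$ and $\vv\in\{\frac78,1,\frac98\}^M$, and valid answers to the queries, such that
\[
F(\hat\vh)-F^*\ge\frac{S}{2048(k+1)^2}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

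The proof plants a few rows on which the fit must grow by a large factor. A quadratic model charges the square of this factor, while the KL loss charges it only linearly. This tells us which part of the surrogate to change.

\subsection{Rectified second-order approximation}\label{sec:rect}
Up to a constant, the second-order Taylor expansion of $-\log t$ at $z>0$ is $\frac12(2-t/z)^2$. The surrogate of KL-HALS is thus
\begin{equation}\label{eq:taylor}
\psi(\vh)+\frac12\sum_iv_i\Big(2-\frac{(\mW\vh)_i}{z_i}\Big)^2,
\end{equation}
where $\vz$ is the current fit. The parabola increases for $t>2z$, although $-\log t$ keeps decreasing. We remove this branch and obtain the rectified surrogate
\begin{equation}\label{eq:rect}
Q_\vz(\vh)=\psi(\vh)+\frac12\sum_iv_i\Big(2-\frac{(\mW\vh)_i}{z_i}\Big)_+^2 .
\end{equation}
To a point $\bar\vh$ with $\psi(\bar\vh)<\infty$ we associate a truncated fit $\bar\vy$ and a dual vector $\bar\vp$:
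\begin{equation}\label{eq:bar}
\va=\min\Big(\frac{\mW\bar\vh}{\vz},2\Big),\qquad
\bar\vy=\vz\odot\va,\qquad
\bar\vp=\frac{\vv}{\vz}\odot(2-\va).
\end{equation}
The key property is that $0\le\va\le2$. The lower bound comes from the nonnegativity of $\mW$ and $\bar\vh$, and the upper bound from the rectification. Both $\bar\vy$ and $\bar\vp$ are therefore nonnegative, however long the step is.

\subsection{Optimizing rectified quadratics with nonnegativity constraints}\label{sec:sub}
Since $(2-t)_+^2=\min_{s\ge0}(2+s-t)^2$, minimizing $Q_\vz$ with $g=0$ amounts to solving
\[
\min_{\vh\ge0,\ \vs\ge0}\ \vc^T\vh+\frac12\sum_iv_i\Big(2+s_i-\frac{(\mW\vh)_i}{z_i}\Big)^2 .
\]
This is a convex quadratic with nonnegativity constraints. As in HALS, each variable has a closed-form update. A sweep over all variables costs $O(\mathrm{nnz}(\mW)+R)$ if the terms in parentheses are stored.

Exact solutions are not needed. The gradient of the smooth part of $Q_\vz$ at $\bar\vh$ is $-\mW^T\bar\vp$. Hence the \emph{residual}
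\begin{equation}\label{eq:res}
\rho=\psi(\bar\vh)+\psi^*(\mW^T\bar\vp)-\bar\vp^T\mW\bar\vh\ \ge0
\end{equation}
vanishes exactly at the minimizers of $Q_\vz$. For inexact solves of \eqref{eq:NNKL} it is convenient to let $g$ be the indicator of $\{\vc^T\vh\le S\}$. This does not change the solutions, which satisfy $\vc^T\vh=S$. For feasible $\bar\vh$ the residual is then the explicit quantity
\[
\rho=(\vc-\mW^T\bar\vp)^T\bar\vh+S\max_r\Big(\frac{(\mW^T\bar\vp)_r}{c_r}-1\Big)_+ .
\]

\subsection{Algorithm}\label{sec:klrn}
Algorithm \ref{alg:rn} maintains a point $\vh$, a lower estimate $\vy$ of its fit, and a dual vector $\vp$. At the optimum the two estimates $\vy$ and $\vv/\vp$ of the fit agree. The surrogate is built at their geometric mean.

\begin{algorithm}[h]
\caption{KL-RN}\label{alg:rn}
\textbf{Inputs:} $\vv$, $\mW$, a point $\vh^0$ with $F(\vh^0)<\infty$, a number $\Gamma\ge2$ with $\mW^T\frac{\vv}{\mW\vh^0}\le\Gamma\vc$, a tolerance $\delta\ge0$
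\begin{algorithmic}[1]
\STATE $\vy^0:=\mW\vh^0$, \ $\vp^0:=\vv/(\Gamma\vy^0)$
\FOR{$k=0,1,2,\dots$}
\STATE $\vz:=\sqrt{\vy^k\odot\vv/\vp^k}$
\STATE Find $\bar\vh$ minimizing $Q_\vz$ up to a residual $\rho\le\delta$
\STATE Compute $\bar\vy$ and $\bar\vp$ by \eqref{eq:bar}
\STATE $(\vh^{k+1},\vy^{k+1},\vp^{k+1}):=\frac12(\vh^k,\vy^k,\vp^k)+\frac12(\bar\vh,\bar\vy,\bar\vp)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For any $\vh^0$, a valid $\Gamma$ is found with one gradient evaluation. The \emph{uniform start} is $h_r^0=S/(Rc_r)$. It admits $\Gamma=R$, because $\sum_iv_iW_{i,r}h^0_r/(\mW\vh^0)_i\le S$ for every $r$.

\subsection{Convergence results}\label{sec:cvg}
We measure progress with the potential
\[
\Phi_k=\psi(\vh^k)+\psi^*(\mW^T\vp^k)+S-2(\vy^k)^T\vp^k .
\]
When $g=0$ and $\delta=0$ the conjugate term is zero, so $\Phi_k$ costs two inner products. The following theorem is our main result.

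\begin{theorem}\label{thm:main}
Let $k_0=\lceil\log_2\log_2\Gamma\rceil+2$. For all $k\ge k_0$ the iterates of Algorithm \ref{alg:rn} satisfy
\[
F(\vh^k)-F^*\le\Phi_k\le\Big(\frac23\Big)^{k-k_0}\big(S+\psi(\vh^0)\big)+\frac{k_0+3}{2}\,\delta .
\]
In particular, on every instance of \eqref{eq:NNKL}, the uniform start with $\Gamma=R$ and exact solves gives
\[
F(\vh^k)-F^*\le2S\Big(\frac23\Big)^{k-\lceil\log_2\log_2R\rceil-2}.
\]
Moreover, at any iteration $k\ge0$, the rows with $(\mW\bar\vh)_i\ge2z_i$ have total count $\sum v_i\le4\Phi_{k+1}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

For example, $54$ iterations give an error below $10^{-8}S$ on every instance with $R\le65536$. In NMF the bounds add up over the columns. The same number of iterations thus solves a whole factor update, with $S$ replaced by $\sum_{i,j}V_{i,j}$.

KL-RN accesses $\mW$ as in Definition \ref{def:ls}, except for the positive part in \eqref{eq:rect}. On the instances of Theorem \ref{thm:lower} we have $k_0=O(\log\log k)$, so it reaches in $O(\log k)$ iterations the accuracy that least-squares algorithms miss after $k$ rounds.

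The last claim of Theorem \ref{thm:main} shows that the slack variables die out geometrically. With exact solves, once $\Phi_{k+1}<v_{\min}/4$, the point $\bar\vh$ also minimizes the ordinary surrogate \eqref{eq:taylor}. Soon afterwards the full steps of KL-HALS are safe. The next proposition is a version of the classical local result \cite{trandinh}, stated in function values and without assuming an invertible Hessian.

\begin{proposition}\label{prop:local}
Suppose that $\Delta=F(\vh)-F^*\le v_{\min}/128$. Then every minimizer $\vh^+$ of \eqref{eq:taylor} with $\vz=\mW\vh$ satisfies $F(\vh^+)-F^*\le16\Delta^2/v_{\min}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:local}. \end{proof}

The quantity $16\Delta/v_{\min}\le1/8$ is therefore squared by each full step. KL-RN from the uniform start, followed by full steps, solves \eqref{eq:NNKL} to any absolute error $\varepsilon\le v_{\min}/2$ with at most
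\[
\log_2\log_2R+\log_{3/2}\frac{S}{v_{\min}}+\log_2\log_2\frac{v_{\min}}{\varepsilon}+O(1)
\]
surrogates. For integer data the global phase is logarithmic in the number of counts.

\section{Extension to log-determinant losses}\label{sec:logdet}
Let $\cW$ be a linear map from $\R^R$ to the symmetric $n\times n$ matrices, with adjoint $\cW^T$. Let $\psi$ be a closed proper convex function with bounded sublevel sets, such that $\cW(\vh)\succeq0$ whenever $\psi(\vh)<\infty$. We minimize
\[
F(\vh)=\psi(\vh)-\log\det\cW(\vh).
\]
The algorithm maintains $\vh$ and two positive definite matrices $\mY$ and $\mP$. Let $\mZ$ be the positive definite solution of $\mZ\mP\mZ=\mY$, and let $\bar\vh$ minimize
\[
\psi(\vh)+\frac12\big\|\big(2\mI-\mZ^{-1/2}\cW(\vh)\mZ^{-1/2}\big)_+\big\|_F^2 ,
\]
where the positive part acts on the eigenvalues. Let $\mA$ be $\mZ^{-1/2}\cW(\bar\vh)\mZ^{-1/2}$ with its eigenvalues capped at $2$, and set
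\[
\bar\mY=\mZ^{1/2}\mA\mZ^{1/2},\qquad\bar\mP=\mZ^{-1/2}(2\mI-\mA)\mZ^{-1/2}.
\]
The next triple is the average of $(\vh,\mY,\mP)$ and $(\bar\vh,\bar\mY,\bar\mP)$.

\begin{theorem}\label{thm:logdet}
Let $F(\vh^0)<\infty$, $\mY^0=\cW(\vh^0)$ and $\mP^0=(\Gamma\mY^0)^{-1}$, where $\Gamma\ge2$ is such that $\psi^*(\cW^T\mP^0)\le0$. Then for all $k\ge k_0=\lceil\log_2\log_2\Gamma\rceil+2$,
\[
F(\vh^k)-F^*\le\Big(\frac23\Big)^{k-k_0}\big(n+\psi(\vh^0)\big).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:logdet}. \end{proof}

We give two instances. In both, $\psi(\vh^0)=n$, so an error $\varepsilon$ is reached in $O(\log\log\Gamma+\log(n/\varepsilon))$ iterations.
\begin{itemize}
\item \underline{D-optimal design.} Here $\cW(\vh)=\sum_rh_r\vw_r\vw_r^T$ for vectors $\vw_r$ spanning $\R^n$, and $\psi(\vh)=\1^T\vh$ on $\R_+^R$. Take $h_r^0=n/R$. Then $\vw_r^T(\mY^0)^{-1}\vw_r\le R/n$, so $\Gamma=\max(2,R/n)$ is valid.
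\item \underline{Sparse inverse covariance estimation.} The variable is a matrix $\mTh\succeq0$ and $\cW$ is the identity. We have $\psi(\mTh)=\operatorname{tr}(\mC\mTh)+\lambda\sum_{i,j}|\Theta_{i,j}|$ for a correlation matrix $\mC$ and $\lambda>0$. Take $\mTh^0=\mI/(1+\lambda)$. Since $\psi(\mTh)\ge\lambda\operatorname{tr}\mTh$, the value $\Gamma=\max(2,1+1/\lambda)$ is valid.
\end{itemize}

\section{Conclusion}
We have shown that the choice of surrogate changes the iteration complexity of KL regression exponentially. Separable majorants and weighted least squares both leave an error of order at least $S/k^2$ in the worst case. The rectified Taylor expansion, built at a primal-dual point and used with half steps, contracts an error bound by $2/3$ per iteration on every instance. This answers, for the factor update problem, the questions of \cite{lesens} on other non-separable surrogates and on guarantees for long steps. The full NMF problem remains nonconvex, and we make no claim about its global optimum.

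We have not run numerical experiments. The practical speed of KL-RN will depend on how well the inner solver exploits the small number of active slack variables. On the theoretical side, we do not know whether a geometric rate is the best uniform rate for rectified surrogates, or whether Theorem \ref{thm:lower} extends to randomized algorithms.

\appendix

\section{Proof of Proposition \ref{prop:sep}}\label{app:sep}
Let $\gamma=1/(24k)$ and
\[
\mW=\frac12\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix},\qquad\vv=\mW\ve_2 ,
\]
so that $F^*=0$. With $t=h_1+h_2$ we have
\[
F(\vh)=(t-1-\log t)+\KL(\vv\Vert\mW\vh/t),
\]
and both terms are nonnegative. The first is convex and exceeds $2\gamma^2$ at $t=1\pm3\gamma$. Hence $F(\vh)\le2\gamma^2$ implies $|t-1|\le3\gamma$.

Bounding the KL divergence by the $\chi^2$ divergence gives $F(\vh^0)\le\gamma^2$. The majorization property then gives $F(\vh^j)\le\gamma^2$ for all $j$. By separability,
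\[
F(h_1^{j+1},h_2^j)+F(h_1^j,h_2^{j+1})\le U^j(\vh^{j+1})+U^j(\vh^j)\le2F(\vh^j)\le2\gamma^2 .
\]
Both $h_1^{j+1}+h_2^j$ and $h_1^j+h_2^j$ are therefore within $3\gamma$ of $1$, so $|h_1^{j+1}-h_1^j|\le6\gamma$. After $k$ steps we have $h_1^k\ge1/4$ and $t\le9/8$. The first entries of $\mW\vh^k/t$ and $\vv$ differ by $\gamma h_1^k/t\ge2\gamma/9$. Pinsker's inequality gives $F(\vh^k)\ge2(2\gamma/9)^2=1/(5832k^2)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We need vectors that are close to a unit vector and orthogonal to all past queries.

\begin{lemma}\label{lem:spike}
Let $L\subset\R^m$ be a subspace of dimension at most $\ell\le m/4$, and let $I$ be a set of at least $m/2$ indices. There are $i\in I$ and $\vzeta\perp L$ with $\zeta_i=1$ and $|\zeta_{i'}|\le4\ell/m$ for all $i'\ne i$.
\end{lemma}
\begin{proof}
By Auerbach's lemma, $L$ has a basis $(\vw^a)$ with $\|\vw^a\|_1=1$ in which every $\vw\in L$ has coefficients of modulus at most $\|\vw\|_1$. Thus $|w_i|\le\lambda_i\|\vw\|_1$ on $L$, where $\lambda_i=\sum_a|w_i^a|$. Since $\sum_i\lambda_i\le\ell$, some $i\in I$ has $\lambda_i\le2\ell/m$. By the Hahn-Banach theorem there is $\vtheta$ with $\|\vtheta\|_\infty\le2\ell/m\le1/2$ and $\vtheta^T\vw=w_i$ on $L$. Take $\vzeta=(\ve_i-\vtheta)/(1-\theta_i)$.
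\end{proof}

\paragraph{The instance.}
Let $n=k+1$, $m=2^{20}n^4$, $\ell=3n$ and $\eta=4\ell/m$. Split the rows into blocks $B_1,\dots,B_n$ and the columns into blocks $J_1,\dots,J_n$, all of size $m$, and put $B_{n+1}=B_1$. Let $\mW_0$ equal $1$ on each set $(B_j\cup B_{j+1})\times J_j$ and $0$ elsewhere. Let $\vxi_1$ be supported on $B_1$, with $m/2$ entries equal to $1$ and $m/2$ equal to $-1$. Set $\vv=\1+\vxi_1/8$, so that $S=nm$.

We will choose $\vxi_j,\vs_j$ supported on $B_j$ and $\vu_j$ supported on $J_j$, with $\vs_1=\vs_{n+1}=\vxi_{n+1}=0$. For $j=1,\dots,n$ they define
\[
\va_j=(\vs_j+\vxi_j)+(\vs_{j+1}-\vxi_{j+1}),\qquad\mW_j=\mW_{j-1}+\tfrac14\va_j\vu_j^T .
\]
In round $j\le k$, after seeing the query $(\vx^j,\vp^j,\vb^j,\vd^j,\chi^j)$, we proceed as follows.
\begin{enumerate}
\item By Lemma \ref{lem:spike}, choose $\vu_j$ orthogonal to $\vx^l$ and $\bar\vh^l$ for all $l<j$. It has an entry $1$ at some column $r_j\in J_j$, and its other entries have modulus at most $\eta$.
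\item Let $L$ be spanned by the restrictions to $B_{j+1}$ of $\1$ and of $\vp^l,\vb^l,\vd^l$ for $l\le j$. Its dimension is at most $\ell-2$. Split $B_{j+1}$ into halves $I^+$ and $I^-$, where $I^+$ carries the largest weights $d^j_i$. Lemma \ref{lem:spike} gives $\vzeta\perp L$, supported on $B_{j+1}$, whose entry $1$ lies in $I^+$.
\item Consider the polytope of vectors that are supported on $I^-$, have entries in $[-1,1]$, and are orthogonal to $L$ and $\vzeta$. Let $\vxi_{j+1}$ be a vertex. At least $m/2-\ell$ of its entries are $\pm1$, so $\|\vxi_{j+1}\|_2^2\ge m/4$.
\item Write $\|\vw\|_{d}^2=\sum_id^j_iw_i^2$. By the choice of the halves, $\|\vxi_{j+1}\|_d^2\le m\|\vzeta\|_d^2$. Choose $\vs_{j+1}=t\vzeta$ with $0\le t\le\sqrt m$ such that
\begin{equation}\label{eq:balance}
\|\vs_{j+1}\|_d=\|\vxi_{j+1}\|_d .
\end{equation}
\item Answer the query correctly for the matrix $\mW_j$. Call $\bar\vh^j$ the returned minimizer.
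\end{enumerate}
When the algorithm outputs $\hat\vh$, choose $\vu_n$ as in step 1 and also orthogonal to $\hat\vh$. This imposes at most $2k+1\le\ell$ conditions. The instance is $\mW=\mW_n$.

We have $\eta(\sqrt m+1)\le1$. The entries of $\va_j$ therefore lie in $[-2,\sqrt m+1]$, and those of $\va_j\vu_j^T$ are at least $-2$. These rank-one terms occupy disjoint column blocks, inside the support of $\mW_0$. Hence every $\mW_j$ is nonnegative. All its column sums equal $2m$, because $\va_j\perp\1$.

\paragraph{The answers remain valid.}
Fix a round $j$ and let $\vq=\vb^j-\vd^j\odot\mW_j\bar\vh^j$. The optimality of $\bar\vh^j$ for $\mW_j$ is equivalent to $\mW_j^T\vq\in\partial\chi^j(\bar\vh^j)$. It thus suffices to show that, for all $l>j$,
\[
\vu_l\perp\vx^j,\bar\vh^j\qquad\text{and}\qquad\va_l\perp\vp^j,\vq .
\]
The first property holds by step 1. By steps 2 and 3, the vectors $\vxi_l$ and $\vs_l$ with $l>j$ are orthogonal to $\vp^j$, $\vb^j$ and $\vd^j$.

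On each of the blocks $B_{j+2},\dots,B_n$ the fit $\mW_j\bar\vh^j$ is constant, so $\vq$ is a combination of $\vb^j$ and $\vd^j$ there. On $B_{j+1}$ the fit is a constant plus a multiple of $\vs_{j+1}-\vxi_{j+1}$. The only inner product left to check is
\[
(\vs_{j+1}+\vxi_{j+1})^T\big(\vd^j\odot(\vs_{j+1}-\vxi_{j+1})\big)=\|\vs_{j+1}\|_d^2-\|\vxi_{j+1}\|_d^2 ,
\]
which is zero by \eqref{eq:balance}. The answers of round $j$ are therefore valid for all later matrices, including $\mW$.

\paragraph{The optimum is small.}
Let $\vh^\circ=\frac12\sum_{j=1}^n\ve_{r_j}$. Then
\[
\mW\vh^\circ=\1+\frac18\sum_{j=1}^n\va_j=\vv+\frac14\sum_{j=2}^n\vs_j .
\]
We use $x-\log(1+x)\le x$ for the distinguished entry of each $\vs_j/4$, which lies in $[0,\sqrt m/4]$. For the other entries, which have modulus at most $\eta\sqrt m/4$, we use $x-\log(1+x)\le x^2$, valid for $x\ge-1/2$. This gives
\[
F^*\le F(\vh^\circ)\le k\big(\sqrt m/4+\ell^2\big)\le265n^3 .
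\]

\paragraph{The loss of the output is large.}
Let $\kappa=m/(64n)$ and $\vpi=\kappa\sum_{j=1}^n\vxi_j/\|\vxi_j\|_2^2$. Then $\|\vpi\|_\infty\le1/2$. Each $\vxi_j$ is orthogonal to $\1$ and to $\vs_j$. Hence $\vpi^T\mW_0=0$, and $\vpi^T\va_j=\kappa-\kappa=0$ for $j\le k$. Since $\vu_n^T\hat\vh=0$, we get $\vpi^T\mW\hat\vh=0$. Inequality \eqref{eq:fenchel} with $p=1+\pi_i$ now gives
\[
F(\hat\vh)\ge\sum_iv_i\log(1+\pi_i)\ge\sum_iv_i\pi_i-\sum_iv_i\pi_i^2 .
\]
The first sum on the right equals $\kappa/8$. As $\pi_i^2$ is constant on $B_1$, the second equals $\|\vpi\|_2^2\le4n\kappa^2/m=\kappa/16$. Hence $F(\hat\vh)\ge\kappa/16=1024n^3$, and
\[
F(\hat\vh)-F^*\ge512n^3=\frac{S}{2048n^2}.\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For a triple $(\vh,\vy,\vp)$ write
\[
\omega_i=\frac{y_ip_i}{v_i},\qquad\mu=\min_i\omega_i,\qquad
\Psi=\psi(\vh)+\psi^*(\mW^T\vp),\qquad\Phi=\Psi+S-2\sum_iv_i\omega_i .
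\]
Call the triple \emph{admissible} if $\Psi<\infty$, $0<\vy\le\mW\vh$, $\vp>0$, and $\omega_i\le1$ for all $i$.

\begin{lemma}\label{lem:pot}
An admissible triple satisfies $\Phi\ge\sum_iv_i(1-\omega_i)\ge0$. If moreover $\mu\ge1/4$, then $F(\vh)-F^*\le\Phi$.
\end{lemma}
\begin{proof}
The first claim follows from $\Psi\ge\vp^T\mW\vh\ge\vp^T\vy=\sum_iv_i\omega_i$. The inequality $-\log\omega\le2(1-\omega)$ holds at $\omega=1/4$ and at $\omega=1$, hence on $[1/4,1]$ by convexity. Inserting it in \eqref{eq:weak} gives the second claim.
\end{proof}

\begin{lemma}\label{lem:step}
One iteration of Algorithm \ref{alg:rn} maps an admissible triple to an admissible triple, whose quantities satisfy
\[
\mu^+\ge\frac{\mu+2\sqrt\mu}{4},\qquad\Phi^+\le\frac{\Phi}{1+\sqrt\mu}+\frac\delta2 .
\]
\end{lemma}
\begin{proof}
Let $\sigma_i=\sqrt{\omega_i}\in(0,1]$. The choice of $\vz$ gives $y_i/z_i=p_iz_i/v_i=\sigma_i$. By \eqref{eq:bar},
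\[
\frac{y_i^+}{z_i}=\frac{\sigma_i+a_i}{2},\qquad\frac{p_i^+z_i}{v_i}=\frac{\sigma_i+2-a_i}{2}.
\]
Both are positive since $0\le a_i\le2$. Their product is
\begin{equation}\label{eq:key}
\omega_i^+=\frac{\sigma_i^2+2\sigma_i+a_i(2-a_i)}{4}.
\end{equation}
As $0\le a_i(2-a_i)\le1$, we obtain $\omega_i^+\le1$ and the bound on $\mu^+$. We also have $\vy^+\le\mW\vh^+$, because $\bar\vy\le\mW\bar\vh$.

The vector $\bar\vp$ vanishes on the rows where $\bar\vy$ and $\mW\bar\vh$ differ. Hence $\bar\vp^T\mW\bar\vh=\bar\vp^T\bar\vy=\sum_iv_ia_i(2-a_i)$. By \eqref{eq:res} and the convexity of $\psi$ and $\psi^*$,
\[
\Psi^+\le\frac12\Psi+\frac12\sum_iv_ia_i(2-a_i)+\frac\delta2 .
\]
In particular the new triple is admissible. We add $S-2\sum_iv_i\omega_i^+$ to both sides and use \eqref{eq:key}. The terms that depend on $\va$ cancel, and we are left with
\[
\Phi^+\le\frac12\Psi+S-\frac12\sum_iv_i(\sigma_i^2+2\sigma_i)+\frac\delta2
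=\frac12\Phi+\frac12\sum_iv_i(1-\sigma_i)^2+\frac\delta2 .
\]
Finally, by Lemma \ref{lem:pot},
\[
\sum_iv_i(1-\sigma_i)^2=\sum_iv_i(1-\omega_i)\frac{1-\sigma_i}{1+\sigma_i}\le\frac{1-\sqrt\mu}{1+\sqrt\mu}\,\Phi ,
\]
which gives the bound on $\Phi^+$.
\end{proof}

We now prove the theorem. Since $\mW^T\vp^0\le\vc$ and $g\ge0$, we have $\psi^*(\mW^T\vp^0)\le0$. The initial triple is therefore admissible, with $\mu_0=1/\Gamma$ and $\Phi_0\le S+\psi(\vh^0)$.

Lemma \ref{lem:step} gives $4\mu_{k+1}\ge\sqrt{4\mu_k}$, and so $4\mu_k\ge\Gamma^{-2^{-k}}$. At $k=\lceil\log_2\log_2\Gamma\rceil$ this yields $\mu_k\ge1/8$. The map $\mu\mapsto(\mu+2\sqrt\mu)/4$ is increasing. It sends $1/8$ above $1/5$, and it sends both $1/5$ and $1/4$ above $1/4$. Hence $\mu_k\ge1/4$ for all $k\ge k_0$.

By Lemma \ref{lem:step}, $\Phi_{k_0}\le\Phi_0+k_0\delta/2$, and $\Phi_{k+1}\le\frac23\Phi_k+\delta/2$ for $k\ge k_0$. Summing the geometric series gives the bound on $\Phi_k$, and Lemma \ref{lem:pot} gives $F(\vh^k)-F^*\le\Phi_k$. For \eqref{eq:NNKL} with the uniform start we have $\psi(\vh^0)=S$.

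For the last claim, a row with $(\mW\bar\vh)_i\ge2z_i$ has $a_i=2$. By \eqref{eq:key} it then has $1-\omega_i^+\ge1/4$, and we conclude with Lemma \ref{lem:pot}. \qed

\section{Proof of Proposition \ref{prop:local}}\label{app:local}
Let $\vh^*$ be a minimizer of $F$. Write $\mW\vh^*=\vz\odot(1+\vb)$ and $\mW\vh^+=\vz\odot(1+\vu)$, and let $\|\vx\|_v^2=\sum_iv_ix_i^2$. The optimality conditions are $\mW^T\vp^*\in\partial\psi(\vh^*)$ and $\mW^T\vp^+\in\partial\psi(\vh^+)$, where
\[
p_i^*=\frac{v_i}{z_i(1+b_i)},\qquad p_i^+=\frac{v_i}{z_i}(1-u_i).
\]
The subgradient inequality at $\vh^*$ gives
\[
\Delta\ge\sum_iv_i\Big(\log(1+b_i)-\frac{b_i}{1+b_i}\Big)
=\sum_iv_i\int_0^{b_i}\frac{t\,dt}{(1+t)^2}\ge\sum_i\frac{v_ib_i^2}{2(1+|b_i|)^2}.
\]
Since $\Delta\le v_{\min}/128$, we get $|b_i|\le1/7$ and then $\|\vb\|_v^2\le2(8/7)^2\Delta$. The monotonicity of $\partial\psi$ gives
\[
0\le(\vp^+-\vp^*)^T\mW(\vh^+-\vh^*)=-\|\vu-\vb\|_v^2-\sum_iv_i\frac{b_i^2}{1+b_i}(u_i-b_i).
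\]
By the Cauchy-Schwarz inequality, $\|\vu-\vb\|_v\le\|\vb\|_v/6$. Hence $\|\vu\|_v^2\le4\Delta$, and $u_i^2\le4\Delta/v_{\min}\le1/32$ for all $i$. In particular $\vp^+>0$ and $\mW\vh^+>0$.

We apply \eqref{eq:weak} to $(\vh^+,\mW\vh^+,\vp^+)$, for which $\psi(\vh^+)+\psi^*(\mW^T\vp^+)=\sum_iv_i(1-u_i^2)$. This gives
\[
F(\vh^+)-F^*\le\sum_iv_i\big(-u_i^2-\log(1-u_i^2)\big)\le\sum_iv_iu_i^4\le\frac{16\Delta^2}{v_{\min}}.\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:logdet}}\label{app:logdet}
Let $\omega_1,\dots,\omega_n>0$ be the eigenvalues of $\mY\mP$, and let $\mu$ be the smallest. Define
\[
\Psi=\psi(\vh)+\psi^*(\cW^T\mP),\qquad\Phi=\Psi+n-2\operatorname{tr}(\mY\mP).
\]
A triple is now admissible if $\Psi<\infty$, $0\prec\mY\preceq\cW(\vh)$, $\mP\succ0$, and all $\omega_i\le1$.

For $\mX\succ0$ we have $-\log\det\mX\ge\log\det\mP+n-\operatorname{tr}(\mP\mX)$. This gives the analogue of \eqref{eq:weak},
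\[
F(\vh)-F^*\le\Psi-n-\sum_i\log\omega_i .
\]
We also have $\Psi\ge\operatorname{tr}(\mP\,\cW(\vh))\ge\sum_i\omega_i$. Lemma \ref{lem:pot} therefore holds with $v_i=1$ and $S=n$.

It remains to prove Lemma \ref{lem:step} with $\delta=0$. Let
\[
\mS=\mZ^{-1/2}\mY\mZ^{-1/2}=\mZ^{1/2}\mP\mZ^{1/2}.
\]
Then $\mS^2$ is similar to $\mY\mP$, so the eigenvalues of $\mS$ are $\sigma_i=\sqrt{\omega_i}$. The new product $\mY^+\mP^+$ is similar to $\mX\mX'$, where
\[
\mX=\tfrac12(\mS+\mA),\qquad\mX'=\tfrac12(\mS+2\mI-\mA).
\]
Both matrices are positive definite because $0\preceq\mA\preceq2\mI$. From $\mX+\mX'\preceq2\mI$ we get $\mX\preceq2\mI-\mX'\preceq(\mX')^{-1}$, so all $\omega_i^+\le1$. We also have $\mY^+\preceq\cW(\vh^+)$, because $\bar\mY\preceq\cW(\bar\vh)$. Identity \eqref{eq:key} becomes
\begin{equation}\label{eq:keymat}
4\mX\mX'=\mS^2+2\mS+\mA(2\mI-\mA)+(\mA\mS-\mS\mA).
\end{equation}
The matrix $\mA(2\mI-\mA)$ is positive semidefinite, and the last term is skew-symmetric. Evaluating the quadratic form of \eqref{eq:keymat} at a real unit eigenvector of $\mX\mX'$ for the eigenvalue $\mu^+$ gives $4\mu^+\ge\mu+2\sqrt\mu$.

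The gradient of the smooth part of the surrogate at $\bar\vh$ is $-\cW^T\bar\mP$. Hence $\cW^T\bar\mP\in\partial\psi(\bar\vh)$, and
\[
\psi(\bar\vh)+\psi^*(\cW^T\bar\mP)=\operatorname{tr}\big(\bar\mP\,\cW(\bar\vh)\big)=\operatorname{tr}\big(\mA(2\mI-\mA)\big).
\]
By convexity, $\Psi^+\le\frac12\Psi+\frac12\operatorname{tr}(\mA(2\mI-\mA))$. Combining this with the trace of \eqref{eq:keymat} gives
\[
\Phi^+\le\frac12\Phi+\frac12\sum_i(1-\sigma_i)^2\le\frac{\Phi}{1+\sqrt\mu}.
\]
The initial triple is admissible, with $\mu_0=1/\Gamma$ and $\Phi_0\le n+\psi(\vh^0)$. The theorem follows from the two lemmas exactly as in Appendix \ref{app:main}. \qed

\end{document}
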